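# Bicriteria Distributed Submodular Maximization: A Short Proof Without Multiplicity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit distributed maximization of a monotone submodular function when the output may exceed the cardinality bound $k$. Epasto, Mirrokni and Zadimoghaddam (SPAA 2017) proved that $r$ rounds and $O(rk/\epsilon^{1/r})$ output items suffice to reach, in expectation, $1-\epsilon$ times the value of the best $k$ items. We give a short, self-contained proof of this theorem. It consists of one telescoping sum of squares, one use of the Cauchy–Schwarz inequality, and a scalar recurrence. The earlier proof reaches this bound by sending each item to many machines and modifying the central selection rule. Ours needs neither change: plain greedy on a random partition achieves the guarantee with at most $r\lceil 3k/\epsilon^{1/r}\rceil$ items.

## 1 INTRODUCTION

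Coverage, summarization and many other selection problems have objectives with diminishing returns. Let $f$ be a non-negative function on the subsets of a finite non-empty ground set $N$. We assume that $f$ is *monotone* and *submodular*, that is,
$$f(X\cup\{x\})-f(X)\ \ge\ f(Y\cup\{x\})-f(Y)\ \ge\ 0\qquad\text{for all } X\subseteq Y\subseteq N,\ x\in N .$$
For an integer $k\ge1$, let $\mathrm{OPT}$ maximize $f$ among sets of at most $k$ items. On one machine, $\lceil k\ln(1/\epsilon)\rceil$ greedy steps reach value $(1-\epsilon)f(\mathrm{OPT})$ [10]. In the distributed setting, the computation proceeds in *rounds*. In each round, the items are spread over $m$ machines, every machine reports a few of them, and a central machine extends the solution using the reported items.

Throughout, $0<\epsilon<1$, $r\ge 1$ is an integer, and $\alpha=3/\epsilon^{1/r}$. The main theorem of Epasto, Mirrokni and Zadimoghaddam [4] says that $r$ rounds suffice to find a set $S$ with
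$$\mathbb E[f(S)]\ge(1-\epsilon)f(\mathrm{OPT})\qquad\text{and}\qquad |S|\le r(\alpha+\ln\alpha)k,$$
where each machine reports $\alpha k$ items per round.

Their proof has three stages. The first builds a comparison set from the outputs of $\alpha\ln\alpha$ machines and bounds its value by a case analysis. It relies on Lemma 3.2 of [8] for the dependence between machines and on [10] for the central step, and it gives $\tilde O(\alpha^2k)$ items per round. The second stage sends every item to $\alpha\ln\alpha$ machines (the *multiplicity*) to save a factor of about $\alpha$. The third changes the central rule to remove the remaining logarithmic factors.

| Result | Central rule | Multiplicity | Items output per round |
|---|---|---|---|
| [4, Theorem 2.2] | greedy | $1$ | $(\alpha^2\ln^2\alpha+\ln\alpha)k$ |
| [4, Theorem 2.3] | greedy | $\alpha\ln\alpha$ | $(\alpha\ln\alpha+\ln\alpha)k$ |
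| [4, Theorem 2.4] | hybrid | $\alpha\ln\alpha$ | $(\alpha+\ln\alpha)k$ |
| **Theorem 2.2 below** | greedy | $1$, or any other | $\lceil\alpha k\rceil$ |

*Table 1: Every row achieves a $1-\epsilon$ approximation in expectation in $r$ rounds, with the same number of items reported per machine.*

**Our Contributions.** We replace the three stages by a single argument about the first and simplest of these algorithms. The argument needs no comparison set, no replication and no outside lemma, and it works for any number of machines. It implies all three earlier bounds in Table 1, with their constants.

The new ingredient is inequality (4). We split the remaining gap into shares, one for each optimum item. The inequality bounds a weighted sum of the *squares* of these shares in terms of the next gain of the central machine. It holds for every placement of the items, so dependence between machines never has to be controlled.

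The proof of the main theorem ends with Section 2.1. For completeness, Section 2.2 also derives, in a few lines, the guarantee for the particular hybrid algorithm of [4]. The one-round lower bound of [4] is a separate result, which we do not revisit.

### 1.1 Related Work

The two-stage greedy scheme is due to Mirzasoleiman et al. [9]. Mirrokni and Zadimoghaddam [8] and Barbosa et al. [2] showed that it gives a constant factor on a random partition. For outputs of size $k$, the factor $1-1/e-\epsilon$ was obtained in $O(1/\epsilon)$ rounds with replication [3], and later without replicating the whole ground set [6, 7]. Feldman and Kuhnle [5] study bicriteria guarantees on a single machine. The closest work is [4], and we know of no other proof of its main theorem.

Several of our tools are borrowed. The algorithms and the reduction to one round come from [4]. Asking whether a machine would select an optimum item if it received it, under consistent tie-breaking, comes from [2, 8]. Placing that item last is explicit in Altschuler et al. [1]. The ordered marginals that we call shares appear in [4, 8]. Truncating a function at a target value is standard for submodular cover [11]. It is also well known that progress quadratic in the gap leads to a step count proportional to $1/\epsilon$; [1] uses this for greedy column subset selection. To our knowledge, inequality (4) and its use in (5) are new.

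## 2 ALGORITHM BICRITERIAGREEDY

The subroutine $\mathrm{Greedy}(t,S,T)$ starts from $P=\emptyset$, performs $t$ steps, and returns $P$. Each step adds to $P$ an item $y\in T$ maximizing $f(S\cup P\cup\{y\})$. Ties are broken by one fixed order on $N$. Picking an item again changes nothing, and the result is empty if $T$ is empty.

Algorithm 1 is BicriteriaGreedy of [4], with the multiplicity $C\in\{1,\dots,m\}$ and the number $t'$ of central steps left as parameters. The main case is $C=1$ and $t'=t$.

> **Algorithm 1: BicriteriaGreedy**
>
> Set $t\leftarrow\lceil\alpha k\rceil$ and $S\leftarrow\emptyset$. Repeat the following $r$ times, then return $S$.
>
> 1. Send each item, independently, to $C$ machines chosen uniformly at random. Let $T_i$ be the set received by machine $i$.
> 2. Each machine $i$ reports $S_i\leftarrow\mathrm{Greedy}(t,S,T_i)$. Let $U=\bigcup_{i=1}^m S_i$.
> 3. The central machine sets $S\leftarrow S\cup\mathrm{Greedy}(t',S,U)$.

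### 2.1 Analysis

Write $\mathrm{gap}(S)=\max\{0,\,f(\mathrm{OPT})-f(S)\}$. We state the effect of one round, deduce the theorem, and then prove the statement.

**Lemma 2.1.** *Let $t'\ge t$. If a round starts from a set $S$ and ends with $S'$, then*
$$\mathbb E[\mathrm{gap}(S')]\le \frac{3k}{t}\,\mathrm{gap}(S).$$

**Theorem 2.2.** *For all $m\ge C\ge1$ and $t'\ge\lceil\alpha k\rceil$, Algorithm 1 returns a set $S$ of at most $rt'$ items with $\mathbb E[f(S)]\ge(1-\epsilon)f(\mathrm{OPT})$. In particular, multiplicity one and $r\lceil 3k/\epsilon^{1/r}\rceil$ output items suffice.*

*Proof.* Each round adds at most $t'$ items. Since $3k/t\le\epsilon^{1/r}$, applying Lemma 2.1 to each round, conditionally on the earlier rounds, gives
$$\mathbb E[\mathrm{gap}(S)]\le\epsilon\,\mathrm{gap}(\emptyset)\le\epsilon f(\mathrm{OPT}).\qquad\square$$

Because $\alpha>3$, each of the three earlier sizes in Table 1 exceeds $\alpha k+1$. Its integer part is therefore an admissible value of $t'$. This yields Theorems 2.2 and 2.3 of [4], as well as the size and value bounds of Theorem 2.4 there.

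Before proving the lemma, we introduce two notions.

**Shares.** Fix the set $S$ at the start of the round. If $\mathrm{gap}(S)=0$, the lemma follows from monotonicity. Otherwise put
$$g(X)=1-\frac{\mathrm{gap}(S\cup X)}{\mathrm{gap}(S)} .$$
Then $0\le g\le 1$, $g(\emptyset)=0$, and $g(X)=1$ whenever $X\supseteq\mathrm{OPT}$. The marginals of $g$ are
$$\Delta(x,X):=g(X\cup\{x\})-g(X)=\min\Big\{1-g(X),\ \frac{f(S\cup X\cup\{x\})-f(S\cup X)}{\mathrm{gap}(S)}\Big\}.$$
They are non-negative and do not increase as $X$ grows. Every greedy choice of the algorithm also maximizes $\Delta$ among its candidates. From now on we measure all gains by $g$.

Order $\mathrm{OPT}$ arbitrarily, and let $\mathrm{OPT}^x$ be the set of its items that precede $x$. The *share* of $x\in\mathrm{OPT}$ at a set $X$ is $w_x(X)=\Delta(x,X\cup\mathrm{OPT}^x)$. Telescoping and diminishing returns give
$$\sum_{x\in\mathrm{OPT}}w_x(X)=1-g(X),\qquad 0\le w_x(Y)\le w_x(X)\le\Delta(x,X)\quad\text{for }X\subseteq Y. \tag{1}$$

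**Rejection.** Machine $i$ *rejects* $x\in\mathrm{OPT}$ if $x\notin\mathrm{Greedy}(t,S,T_i\cup\{x\})$. This is defined whether or not the machine receives $x$.

Let $\emptyset=P_0\subseteq\dots\subseteq P_t=S_i$ be the successive sets of machine $i$. Its gains $\tau_s=g(P_s)-g(P_{s-1})$ sum to at most $1$. If it rejects $x$, then the runs on $T_i$ and $T_i\cup\{x\}$ coincide, so every pick gains at least as much as $x$ would have. Hence, for a rejected $x$,
$$w_x(P_{s-1})\le\tau_s\quad(1\le s\le t),\qquad\text{and so}\qquad w_x(S_i)\le\min_s\tau_s\le 1/t. \tag{2}$$

Let $\rho_x$ be the fraction of machines that reject $x$, and let $L=\mathrm{OPT}\setminus U$ be the set of *lost* items. The placement of the items other than $x$ determines which machines reject $x$. The item is lost exactly when it is sent only to such machines. Thus $\rho_x>0$ for $x\in L$, and
$$\Pr[\,x\in L\mid\text{placement of the other items}\,]\le\rho_x^{\,C}\le\rho_x. \tag{3}$$

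The idea of the proof is as follows. The picks of a machine drive down the shares of the items it rejects. These picks are all available to the central machine. So when the central gain is small, an item can keep a large share only if few machines reject it, and then it is rarely lost. Squaring the shares lets Cauchy–Schwarz cancel these two effects.

**Proof of Lemma 2.1.** For a set $X$, let $\mu(X)=\max_{y\in U}\Delta(y,X)$ be the best gain available to the central machine.

*Step 1: the sum of squares.* We claim that, for every placement and every set $X$,
$$\sum_{x\in\mathrm{OPT}}\rho_x\,w_x(X)^2\ \le\ 2\mu(X)+\frac{k}{t^2}. \tag{4}$$

Fix a machine $i$, and let $R$ be the set of optimum items it rejects. Add its picks to $X$ one at a time, and consider the move from $X\cup P_{s-1}$ to $X\cup P_s$. By (1), no share increases. The total decrease of the shares equals the marginal of the added item, which is at most $\mu(X)$ because that item lies in $U$. By (1) and (2), every share in $R$ is at most $\tau_s$ before the move.

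Since $u^2-v^2\le 2u(u-v)$, the sum of the squared shares in $R$ falls by at most $2\tau_s\mu(X)$ in this move. After all $t$ moves it is at most $k/t^2$, by (2). Therefore
$$\sum_{x\in R}w_x(X)^2\ \le\ 2\mu(X)\sum_{s=1}^t\tau_s+\frac k{t^2}\ \le\ 2\mu(X)+\frac k{t^2}.$$
Averaging over the $m$ machines gives (4).

*Step 2: Cauchy–Schwarz.* Let $X_j$ consist of the first $j$ picks of the central machine. Put
$$\gamma_j=\mathbb E[1-g(X_j)],\qquad \delta_j=\gamma_j-\gamma_{j+1}=\mathbb E[\mu(X_j)]\quad(0\le j<t).$$
By (1), we can write $\gamma_j=a+b$, where $a$ is the expected total share at $X_j$ of the lost items, and $b$ is that of the other optimum items. The latter lie in $U$, so $b\le k\delta_j$.

By (3), $\mathbb E\sum_{x\in L}1/\rho_x\le k$. Apply Cauchy–Schwarz jointly to the expectation and the sum, and then use (4):
$$a^2\ \le\ \mathbb E\Big[\sum_{x\in L}\frac1{\rho_x}\Big]\cdot\mathbb E\Big[\sum_{x\in L}\rho_x\,w_x(X_j)^2\Big]\ \le\ 2k\delta_j+\frac{k^2}{t^2}. \tag{5}$$
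As $\gamma_j^2\le a^2+2\gamma_jb$, we obtain
$$\gamma_j^2\ \le\ 2k(1+\gamma_j)\,\delta_j+\frac{k^2}{t^2}. \tag{6}$$

*Step 3: the recurrence.* Further picks cannot increase the gap, so it suffices to show $\gamma_t\le 3k/t$. Suppose not. Then $k^2/t^2<\gamma_j^2/9$ for all $j<t$, and (6) gives
$$\gamma_j^2\ \le\ \tfrac94k(1+\gamma_j)\,\delta_j\ \le\ 3k(1+\gamma_j^2)\,\delta_j,$$
where the last step uses $3\gamma_j\le1+4\gamma_j^2$. The quantity $1/\gamma_j-\gamma_j$ is $0$ at $j=0$. From $j$ to $j+1$ it grows by
$$\delta_j\Big(\frac1{\gamma_j\gamma_{j+1}}+1\Big)\ \ge\ \delta_j\,\frac{1+\gamma_j^2}{\gamma_j^2}\ \ge\ \frac1{3k}.$$
Hence $1/\gamma_t\ge t/(3k)$, a contradiction. $\square$

### 2.2 Multiplicity and the Hybrid Algorithm

Algorithm HybridAlg of [4] differs from Algorithm 1 in line 3. The central machine first adds all of $S_1$, and then makes $q=\lceil k\ln\alpha\rceil$ greedy picks from the other reports. Theorem 2.2 makes this variant unnecessary, but its guarantee also follows directly from (1)–(3). We round the step counts up, a point left implicit in [4]. Multiplicity $\alpha-1$ is enough, which covers the value $\alpha\ln\alpha$ used there.

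**Theorem 2.3.** *If $m\ge C\ge\alpha-1$, then HybridAlg returns a set $S$ of at most $r(\lceil\alpha k\rceil+\lceil k\ln\alpha\rceil)$ items with $\mathbb E[f(S)]\ge(1-\epsilon)f(\mathrm{OPT})$.*

*Proof.* The size bound is immediate. Fix a round that starts with a positive gap. Call $x\in\mathrm{OPT}$ *unlucky* if it is lost although machine $1$ does not reject it. By the symmetry of the machines and (3),
$$\Pr[x\text{ is unlucky}]=\mathbb E\big[(1-\rho_x)\mathbf 1_{x\in L}\big]\le\mathbb E\big[(1-\rho_x)\rho_x^{\,C}\big]\le\frac1{C+1}\le\frac1\alpha .$$
Here we used $(C+1)(1-\rho)\rho^C\le(1-\rho)(1+\rho+\dots+\rho^C)\le1$ for $0\le\rho\le1$.

Now let $X_j$ be $S_1$ together with the first $j$ greedy picks, and let $\gamma_j=\mathbb E[1-g(X_j)]$. Items of $S_1$ have marginal zero at $X_j$, so the next pick gains $\mu(X_j)$. An optimum item that is not unlucky lies in $U$ or is rejected by machine $1$. Thus (1) and (2) give
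$$w_x(X_j)\le\mu(X_j)+\frac1t+w_x(\emptyset)\,\mathbf 1_{x\text{ unlucky}}.$$
The numbers $w_x(\emptyset)$ are not random and sum to $1$. Summing over $x$ and taking expectations yields $\gamma_j\le k(\gamma_j-\gamma_{j+1})+2/\alpha$, that is,
$$\gamma_{j+1}-\frac2\alpha\le\Big(1-\frac1k\Big)\Big(\gamma_j-\frac2\alpha\Big).$$
Hence $\gamma_q\le 2/\alpha+e^{-q/k}\le3/\alpha=\epsilon^{1/r}$. The $r$ rounds combine as in Theorem 2.2. $\square$

## 3 CONCLUSIONS

One round of distributed greedy on a random partition, with $t$ steps on every machine and $t$ central steps, leaves in expectation at most a $3k/t$ fraction of the gap to the best $k$ items. This single estimate gives the main theorem of [4]. It also shows that the bound $O(rk/\epsilon^{1/r})$ holds for plain greedy with multiplicity one, the variant on which the experiments of [4] are based.
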